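\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\M}{\boldsymbol{M}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\Mhat}{\widehat{\M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ind}[1]{\mathbf{1}_{[#1]}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{1-Bit Matrix Completion by Gaussian Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of the theorem of Davenport, Plan, van den Berg, and Wootters that constrained maximum likelihood recovers a bounded, approximately low-rank matrix from a random sample of noisy 1-bit observations. The original proof rests on a sharp estimate for the operator norm of a sparse random matrix. We need no such estimate. Instead, we write each candidate matrix as the cross-covariance of two Gaussian vectors. Jensen's inequality then bounds the relevant supremum by a single integral, whose mean can be estimated one entry at a time. The hypotheses are unchanged and the conclusion is stronger: the logarithmic term disappears, and the failure probability is exponentially small in the dimension. A brief additional argument gives the same improvements for recovering the distribution of the observations, with no bound on the entries.
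\end{abstract}

\section{Introduction}

In \emph{1-bit matrix completion}, we select about $n$ entries of an unknown $d_1\times d_2$ matrix $\M$ at random, and for each of them we see one coin toss whose bias depends on that entry. Put $d=d_1+d_2$, and suppose that $\M$ has bounded entries and rank roughly $r$. The main theorem of Davenport, Plan, van den Berg, and Wootters~\cite[Theorem~1]{DPVW} says that, with probability $1-O(1/d)$, a constrained maximum likelihood estimate has squared error per entry at most of order
\begin{equation}\label{eq:old}
\sqrt{\frac{rd}{n}}\,\sqrt{1+\frac{d\log(d_1d_2)}{n}}.
\end{equation}
How much random matrix theory does this theorem require? We show that it requires none. Our proof uses the singular value decomposition, a few moments of a Gaussian variable, and the inequalities of Jensen, Markov, and Cauchy--Schwarz. It also removes the second factor in~\eqref{eq:old}.

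\subsection{Matrix completion and random matrices}

The proof in~\cite{DPVW} uses symmetrization and contraction to reduce the problem to bounding $\sup_{\X}\ip{\A}{\X}$, where $\A$ is a sparse matrix of random signs and $\X$ ranges over a nuclear-norm ball. By duality, this is a multiple of the operator norm $\|\A\|$. Moments of $\|\A\|$ of order $\log d$ are then estimated using Seginer's theorem~\cite{Seginer}, followed by Bernstein's inequality and a calculation for the most heavily sampled row and column.

The matrix Bernstein inequality cannot replace this step, since it loses a factor $\sqrt{\log d}$. The shortest route we know of in the literature keeps the same outline and substitutes the norm bound of Bandeira and van Handel~\cite{BvH}. That bound was first proved by comparing counts of closed walks, and its Gaussian form now also follows, up to constants, from the Fock space method of Bandeira et al.~\cite{Fock}. Either way, a sharp theorem on random matrices does the main work. Sharp spectral estimates play the same role in recent results for unquantized observations~\cite{LiuWeng}.

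\subsection{Statistical learning theory and PAC-Bayesian bounds}

The supremum above is a Rademacher complexity, studied for matrix classes by Srebro and Shraibman~\cite{SS} and by Foygel and Srebro~\cite{FS}. Their bounds contain a logarithm for the nuclear-norm ball, but not for the smaller max-norm ball. Cai and Zhou~\cite{CZ} analyze 1-bit matrix completion over the latter set. PAC-Bayesian methods have been applied to the 1-bit problem by Cottet and Alquier~\cite{CA}, for a different estimator.

The work closest to ours in technique is that of Catoni and Giulini~\cite[Section~4.1]{CG}. They estimate the mean of a heavy-tailed random matrix by averaging a truncated bilinear form over two Gaussian vectors, and control all such averages at once by a PAC-Bayesian inequality. We borrow this device. Remark~\ref{rem:credit} describes what we add to it.

\subsection{Challenges}

It is tempting to bound $\ip{\A}{\X}$ by splitting $\X$ into rank-one matrices $\vu\vv^*$ and taking a union bound. For sparse $\A$, this handles only the small products $u_iv_j$. The large ones call for a separate argument over many scales~\cite{FKS,FO}. Nor does the bound on the entries of $\X$ seem to help, as the rank-one pieces do not inherit it.

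It does help if the splitting is Gaussian. Then $X_{i,j}$ is the mean of a product $\xi$ of two Gaussian variables. If $|X_{i,j}|\le1$, discarding the values of $\xi$ outside $[-1,1]$ changes this mean by at most a constant times $\E\min\{\xi^2,1\}$. Thus the error of truncation is \emph{itself the mean of a bounded function of $\xi$}, and we can estimate it together with the main term. The large products need no further attention.

\subsection{Notation}

We write $\|\X\|_*$, $\|\X\|_F$, and $\|\X\|_\infty$ for the nuclear norm, the Frobenius norm, and the largest absolute entry of $\X$. Positions $(i,j)$ are abbreviated to $\omega$, so that $\ip{\A}{\X}=\sum_\omega A_\omega X_\omega$. Scalar functions act on matrices entrywise. For $x,y\in(0,1)$, the squared Hellinger distance and the Kullback--Leibler divergence are
\[
d_H^2(x,y)=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2,\qquad
D(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}.
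\]
For matrix arguments, both are averaged over the $d_1d_2$ entries.

\subsection{Organization of the paper}

Section~\ref{sec:problem} recalls the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} comments on the method. The appendix contains the proofs, which quote no result from~\cite{DPVW} or from the other references. The main theorem is proved in full in Section~\ref{sec:proof1}.

\section{The 1-bit matrix completion problem}\label{sec:problem}

\subsection{Observation model}

Fix $\M\in\R^{d_1\times d_2}$, a differentiable function $f:\R\to[0,1]$, and $0<n\le d_1d_2$. Each position belongs to the sample $\Omega$ independently with probability $p=n/(d_1d_2)$. Given $\Omega$, the observations are independent signs with
\begin{equation}\label{eq:model}
\Prob(Y_\omega=1)=f(M_\omega),\qquad \Prob(Y_\omega=-1)=1-f(M_\omega),\qquad \omega\in\Omega.
\end{equation}
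We set $Y_\omega=0$ for $\omega\notin\Omega$. The matrix $\Y$ then has independent entries and records $\Omega$ as well. The usual examples of $f$ are the logistic and Gaussian distribution functions.

\subsection{Approximately low-rank matrices}

For real parameters $\alpha,r>0$ and $0<\gamma\le\infty$, let
\[
\tau=\alpha\sqrt{rd_1d_2},\qquad
K_\gamma=\{\X\in\R^{d_1\times d_2}:\ \|\X\|_*\le\tau,\ \|\X\|_\infty\le\gamma\}.
\]
The set $K_\alpha$ contains all matrices of rank at most $r$ with entries in $[-\alpha,\alpha]$, but we make no assumption on the rank itself.

\section{Main results}\label{sec:main}

\subsection{Constrained maximum likelihood}

Put $\ell(1,x)=\log f(x)$, $\ell(-1,x)=\log(1-f(x))$, and $\ell(0,x)=0$. The log-likelihood is $\LL(\X)=\sum_\omega\ell(Y_\omega,X_\omega)$, and the estimate studied in~\cite{DPVW} is
\begin{equation}\label{eq:mle}
\Mhat\in\operatorname*{arg\,max}_{\X\in K_\gamma}\LL(\X).
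\end{equation}
As in that paper, the bounds depend on $f$ through
\[
L_\gamma=\sup_{|x|\le\gamma}\frac{|f'(x)|}{f(x)(1-f(x))}
\qquad\text{and}\qquad
\beta_\alpha=\sup_{|x|\le\alpha}\frac{f(x)(1-f(x))}{f'(x)^2}.
\]
Whenever one of these appears, it is assumed to be well defined and finite. In particular, $0<f<1$ on the interval concerned. We do not assume that $\LL$ is concave.

\subsection{Recovery of the matrix}

\begin{theorem}\label{thm:matrix}
Let $\M\in K_\alpha$, let $\Y$ follow the model of Section~\ref{sec:problem}, and let $\Mhat$ solve~\eqref{eq:mle} with $\gamma=\alpha$. With probability at least $1-e^{-(d_1+d_2)}$,
\[
\frac1{d_1d_2}\|\Mhat-\M\|_F^2\le C\alpha L_\alpha\beta_\alpha\sqrt{\frac{r(d_1+d_2)}{n}},
\]
where $C$ is an absolute constant.
\end{theorem}

Under the same hypotheses, \cite[Theorem~1]{DPVW} bounds the error by an absolute constant times $\alpha L_\alpha\beta_\alpha$ times~\eqref{eq:old}, with probability $1-O(1/d)$. Since $e^{-d}\le1/d$, that statement follows for all values of the parameters.

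\subsection{Recovery of the distribution}

If the goal is to estimate $f(\M)$, the entries of $\M$ need not be bounded.

\begin{theorem}\label{thm:dist}
Let $0<\gamma\le\infty$ and $\M\in K_\gamma$, let $\Y$ follow the model of Section~\ref{sec:problem}, and let $\Mhat$ solve~\eqref{eq:mle}. With probability at least $1-2e^{-(d_1+d_2)}$,
\[
d_H^2(f(\Mhat),f(\M))\le C\alpha L_\gamma\sqrt{\frac{r(d_1+d_2)}{n}},
\]
where $C$ is an absolute constant.
\end{theorem}

This implies \cite[Theorem~2]{DPVW} when $\gamma=\infty$, and \cite[Theorem~6]{DPVW} when $\gamma$ is finite.

\subsection{Room for improvement?}

For fixed $\alpha$ and $f$, the rate $\sqrt{rd/n}$ is that of the lower bounds in \cite[Theorems~3 and~5]{DPVW}, which we neither use nor reprove. Our numerical constants are large, and we have not tried to optimize them.

\section{Discussion}\label{sec:disc}

Avoiding the operator norm shortens the proof, and it is also what removes the logarithm. Suppose that $d_1=d_2\to\infty$ with $\alpha$, $f$, $r$, and $n/d$ fixed. The number of samples in the fullest row tends to infinity in probability, and $\|\A\|$ is at least its square root. Any error bound proportional to $\tau\|\A\|/n$ therefore diverges, as~\eqref{eq:old} does. Theorem~\ref{thm:matrix} shows that the error of the estimate is nevertheless small once $n/(rd)$ is a large constant. It would be interesting to know whether Gaussian averaging also gives sharp rates for matrices of rank exactly $r$.

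\appendix
\section{Proofs of the main results}

Throughout, we use
\[
\psi(x)=x\ind{|x|\le1},\qquad q(x)=\min\{x^2,1\},\qquad c=\frac1{210},\qquad T=2\alpha\sqrt{\frac{rn}{d}}.
\]
The scale $T$ is chosen so that $p(2\tau/T)^2=d$. Note also that $Td/n=2\alpha\sqrt{rd/n}$.

\subsection{Proof of Theorem~\ref{thm:matrix}}\label{sec:proof1}

Call $\A$ a \emph{sign matrix of density at most $s$} if its $d_1d_2$ entries are independent, symmetric, take values in $\{-1,0,1\}$, and satisfy $\Prob(A_\omega\ne0)\le s$. The following lemma takes the place of the operator norm estimate.

\begin{lemma}\label{lem:key}
If $\A$ is a sign matrix of density at most $s$, then for every $R>0$,
\[
\E\exp\Big(c\sup_{\|\X\|_*\le R}\ip{\A}{\psi(\X)}\Big)\le\exp(d+24sR^2).
\]
\end{lemma}

We connect it to the likelihood by the usual symmetrization and contraction.

\begin{lemma}\label{lem:contract}
Let $G$ be a nonempty bounded set of matrices, and suppose that $\M$ and all members of $G$ have entries of magnitude at most $\gamma$. Put
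\[
Z_G=\sup_{\X\in G}\big\{\LL(\X)-\LL(\M)+nD(f(\M)\|f(\X))\big\}.
\]
There is a sign matrix $\A$ of density at most $2p$ such that, for all $\lambda>0$,
\[
\E e^{\lambda Z_G}\le\E\exp\Big(\lambda L_\gamma\sup_{\X\in G}\ip{\A}{\X-\M}\Big).
\]
\end{lemma}

We deduce the theorem before proving the lemmas. Suppose that $G$ is as in Lemma~\ref{lem:contract}, that $L_\gamma>0$, and that
\begin{equation}\label{eq:G}
G\subset\{\M+T\psi(\W):\ \|\W\|_*\le2\tau/T\}.
\end{equation}
Taking $\lambda=c/(L_\gamma T)$, $s=2p$, and $R=2\tau/T$ in the two lemmas gives $\E e^{\lambda Z_G}\le e^{49d}$. By Markov's inequality,
\begin{equation}\label{eq:tail}
\Prob\big(Z_G>50L_\gamma Td/c\big)\le e^{-d}.
\end{equation}

We also need two scalar inequalities, both used in~\cite{DPVW}: for $|x|,|y|\le\alpha$,
\begin{equation}\label{eq:scalar}
D(f(x)\|f(y))\ \ge\ d_H^2(f(x),f(y))\ \ge\ \frac{(x-y)^2}{8\beta_\alpha}.
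\end{equation}
The first holds for any two probabilities, by applying $-\log t\ge2(1-\sqrt t)$ to each term of $D$. For the second, let $g=\sqrt f-\sqrt{1-f}$. Then $d_H^2(f(x),f(y))\ge\frac12(g(x)-g(y))^2$, and the mean value theorem applies with
\[
(g')^2=\frac{(f')^2(\sqrt f+\sqrt{1-f})^2}{4f(1-f)}\ge\frac1{4\beta_\alpha}.
\]

If $rn\ge d$, then $T\ge2\alpha$, so $G=K_\alpha$ satisfies~\eqref{eq:G} with $\W=(\X-\M)/T$. Since $\LL(\Mhat)\ge\LL(\M)$, we have $nD(f(\M)\|f(\Mhat))\le Z_G$. By~\eqref{eq:tail} and~\eqref{eq:scalar}, with probability at least $1-e^{-d}$,
\[
\frac{\|\Mhat-\M\|_F^2}{d_1d_2}\le\frac{8\beta_\alpha Z_G}{n}\le\frac{800}{c}\,\alpha L_\alpha\beta_\alpha\sqrt{\frac{rd}n}.
\]

If $rn<d$, every feasible matrix is accurate enough. Indeed, the mean value theorem gives $x\in(-\alpha,\alpha)$ with $|f'(x)|\le1/(2\alpha)$, so $L_\alpha\beta_\alpha\ge1/|f'(x)|\ge2\alpha$. As $\|\Mhat-\M\|_F\le\|\Mhat-\M\|_*\le2\tau$,
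\[
\frac{\|\Mhat-\M\|_F^2}{d_1d_2}\le4\alpha^2r\le4\alpha^2\sqrt{\frac{rd}n}\le2\alpha L_\alpha\beta_\alpha\sqrt{\frac{rd}n}.
\]
This proves Theorem~\ref{thm:matrix}, given the lemmas.

\begin{remark}[Relationship to earlier arguments]\label{rem:credit}
The passage from the likelihood to the Frobenius error follows~\cite{DPVW}. Lemma~\ref{lem:contract} is an instance of classical principles \cite[Lemma~6.3 and Theorem~4.12]{LT}, and we prove it only for completeness. The last step in the proof of Lemma~\ref{lem:key} is the PAC-Bayesian change of measure, applied to a truncated bilinear form as in~\cite{CG}. There, the Gaussian vectors are independent and their means range over test vectors. Here they are centered and correlated, so that one pair represents a whole matrix, and~\eqref{eq:bias} lets us undo the truncation. Representing inner products by Gaussian variables and then truncating is also familiar from a proof of Grothendieck's inequality \cite[Section~3.5]{V}. The lower bound on $\E q(\xi)$ below is a fourth moment argument of Paley--Zygmund type.
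\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
\emph{Step 1: truncating one entry.}
Call $\xi$ a \emph{Gaussian product} if $\xi=\zeta\eta$, where $\zeta,\eta$ are centered, jointly Gaussian, and of positive variance. The identities $\E\xi^2=\E\zeta^2\,\E\eta^2+2(\E\zeta\eta)^2$ and $\E\zeta^8=105(\E\zeta^2)^4$, together with Cauchy--Schwarz, give
\begin{equation}\label{eq:moments}
\E\xi^2\le3\,\E\zeta^2\,\E\eta^2,\qquad
\E\xi^4\le105(\E\zeta^2\,\E\eta^2)^2\le105(\E\xi^2)^2.
\end{equation}
With $m=\min\{\E\xi^2,1\}$, we claim that
\begin{equation}\label{eq:bias}
|\psi(\E\xi)-\E\psi(\xi)|\le2m\le210\,\E q(\xi).
\end{equation}
If $\E\xi^2>1$, the first inequality holds because $|\psi|\le1$. Otherwise $\psi(\E\xi)=\E\xi$, and it holds because $|x-\psi(x)|\le x^2$. For the second, note that $q(x)\ge tx^2-t^2x^4/4$ for $0\le t\le1$. Taking $t=2m/(105\,\E\xi^2)$ and using~\eqref{eq:moments} gives $\E q(\xi)\ge(2m-m^2)/105\ge m/105$.

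Now define the independent, bounded random functions
\[
h_\omega(x)=cA_\omega\psi(x)+|A_\omega|q(x).
\]
By~\eqref{eq:bias}, for each fixed $\A$ and every Gaussian product $\xi$,
\begin{equation}\label{eq:h1}
cA_\omega\psi(\E\xi)\le\E_\xi h_\omega(\xi).
\end{equation}
Also $e^q\cosh(c\psi)\le e^{(1+c^2/2)q}\le3^q\le1+2q$, since $\psi^2\le q\le1$. Hence, for each fixed $x$,
\begin{equation}\label{eq:h2}
\E_{\A}e^{h_\omega(x)}\le1+2sq(x)\le e^{2sx^2}.
\end{equation}

\emph{Step 2: a matrix as a covariance.}
For $(\vu,\vv)\in\R^{d_1}\times\R^{d_2}$, put $\xi_{i,j}=Ru_iv_j/\sqrt{d_1d_2}$. Let $\X$ have singular value decomposition $\sum_k\sigma_k\va_k\vb_k^*$ with $\sum_k\sigma_k\le R$. Write $\E_{\X}$ for expectation over
\[
\vu=\vu_0+\sqrt{\frac{d_1}R}\sum_k\sqrt{\sigma_k}\,z_k\va_k,\qquad
\vv=\vv_0+\sqrt{\frac{d_2}R}\sum_k\sqrt{\sigma_k}\,z_k\vb_k,
\]
where the $z_k$ and the coordinates of $\vu_0,\vv_0$ are independent standard Gaussians. Each $\xi_\omega$ is then a Gaussian product, and
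\begin{equation}\label{eq:cov}
\E_{\X}\xi_\omega=X_\omega,\qquad
\E_{\X}\|\vu\|_2^2\le2d_1,\qquad
\E_{\X}\|\vv\|_2^2\le2d_2,\qquad
\sum_\omega\E_{\X}\xi_\omega^2\le12R^2,
\end{equation}
the last by~\eqref{eq:moments}. Moreover, the density of $(\vu,\vv)$ is an average of translates of the standard Gaussian density on $\R^d$, so it is at most $(2\pi)^{-d/2}$ everywhere.

\emph{Step 3: one integral bounds every $\X$.}
Set
\[
F(\vu,\vv)=\sum_\omega\big(h_\omega(\xi_\omega)-2s\xi_\omega^2\big)-\frac{\|\vu\|_2^2+\|\vv\|_2^2}2.
\]
Using~\eqref{eq:h1} and~\eqref{eq:cov}, then Jensen's inequality, and then the bound on the density,
\[
\exp\big(c\ip{\A}{\psi(\X)}-24sR^2-d\big)
\le e^{\E_{\X}F}\le\E_{\X}e^F
\le(2\pi)^{-d/2}\int_{\R^d}e^{F(\vu,\vv)}\,\mathrm d\vu\,\mathrm d\vv.
\]
The right side does not depend on $\X$. By independence and~\eqref{eq:h2}, $\E_{\A}e^{F(\vu,\vv)}\le e^{-(\|\vu\|_2^2+\|\vv\|_2^2)/2}$, so the right side has mean at most $1$. Taking the supremum over $\X$ and then the expectation over $\A$ completes the proof.
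\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Let $\Y'$ be an independent copy of $\Y$, and put
\[
\varphi_\omega(x)=\ell(Y_\omega,x)-\ell(Y_\omega,M_\omega)-\ell(Y'_\omega,x)+\ell(Y'_\omega,M_\omega).
\]
By~\eqref{eq:model}, $\E[\LL(\X)-\LL(\M)]=-nD(f(\M)\|f(\X))$, so $Z_G=\sup_{\X\in G}\E_{\Y'}\sum_\omega\varphi_\omega(X_\omega)$. Exchanging $Y_\omega$ and $Y'_\omega$ preserves the joint law and changes the sign of $\varphi_\omega$. Thus, for independent uniform signs $\varepsilon_\omega$, Jensen's inequality gives
\begin{equation}\label{eq:sym}
\E e^{\lambda Z_G}\le\E\exp\Big(\lambda\sup_{\X\in G}\sum_\omega\varepsilon_\omega\varphi_\omega(X_\omega)\Big).
\end{equation}
The possible values of $\partial_x\ell$ are $f'/f$, $0$, and $-f'/(1-f)$, any two of which differ by at most $L_\gamma$ when $|x|\le\gamma$. On this interval $\varphi_\omega$ is therefore $L_\gamma\delta_\omega$-Lipschitz, where $\delta_\omega=\ind{Y_\omega\ne Y'_\omega}$, and it vanishes at $M_\omega$. The entries $A_\omega=\varepsilon_\omega\delta_\omega$ form a sign matrix of density at most $2p$. It remains to check that replacing $\varphi_\omega(X_\omega)$ by $L_\gamma\delta_\omega(X_\omega-M_\omega)$, one position at a time, cannot decrease the right side of~\eqref{eq:sym}.

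Condition on everything except $\varepsilon_\omega$. The exponent takes the two values $S_\pm=\sup_G(B\pm b)$, where $b(\X)=\lambda\varphi_\omega(X_\omega)$ and $B$ collects the other terms. Their maximum and their sum are
\[
\mu=\sup_{\X\in G}\big(B(\X)+|b(\X)|\big),\qquad
\nu=\sup_{\X,\X'\in G}\big(B(\X)+B(\X')+|b(\X)-b(\X')|\big).
\]
Neither decreases under the replacement. Finally, $e^{S_+}+e^{S_-}=e^\mu+e^{\nu-\mu}$ is increasing in $\mu$ for $\mu\ge\nu/2$, and is increasing in $\nu$. Raising first $\mu$ and then $\nu$ to their new values proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dist}}

Write $L=L_\gamma$, and suppose first that $LT<1$. For $|x|\le\gamma$, the curve $x\mapsto(\sqrt{f(x)},\sqrt{1-f(x)})$ has speed $|f'|/(2\sqrt{f(1-f)})\le L/4$. Since $\|\Mhat-\M\|_F\le2\tau$,
\[
d_H^2(f(\Mhat),f(\M))\le\frac{L^2\alpha^2r}4=\frac{LT}8\,\alpha L\sqrt{\frac{rd}n},
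\]
which suffices.

Now suppose that $LT\ge1$. For $\X\in K_\gamma$, define
\[
H(\X)=\{\omega:|X_\omega-M_\omega|>T\},\qquad
\widetilde{\X}=\M+T\psi\big((\X-\M)/T\big).
\]
Thus $\widetilde{\X}$ agrees with $\M$ on $H(\X)$ and with $\X$ elsewhere, and $|H(\X)|\le(2\tau/T)^2=d/p$. The set $G=\{\widetilde{\X}:\X\in K_\gamma\}$ satisfies the hypotheses of Lemma~\ref{lem:contract} as well as~\eqref{eq:G}, so~\eqref{eq:tail} holds for it.

To account for the altered entries, let $V_\omega=-\ell(Y_\omega,M_\omega)\ge0$. These variables are independent, and $\E e^{V_\omega}=(1-p)+2p=1+p$. Since $\ell\le0$, every $\X\in K_\gamma$ satisfies
\[
\LL(\X)-\LL(\widetilde{\X})\le\sum_{\omega\in H(\X)}V_\omega
\le S:=\sup_{\|\W\|_*\le2\tau/T}\sum_\omega V_\omega\ind{|W_\omega|>1}.
\]
Consider the independent, bounded random functions $h_\omega(x)=V_\omega q(x)$. If a Gaussian product has $|\E\xi|>1$, then $m=1$ in~\eqref{eq:bias}, and so $\E q(\xi)\ge c$. This observation and Jensen's inequality give, respectively,
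\[
cV_\omega\ind{|\E\xi|>1}\le\E_\xi h_\omega(\xi),\qquad
\E e^{h_\omega(x)}\le(1+p)^{q(x)}\le e^{px^2}.
\]
Use these in place of~\eqref{eq:h1} and~\eqref{eq:h2} in Step~3 of the proof of Lemma~\ref{lem:key}, with $s=p/2$ and $R=2\tau/T$. The result is $\E e^{cS}\le e^{13d}$, and hence $\Prob(S>14d/c)\le e^{-d}$.

Finally, take $\X=\Mhat$. Since $\LL(\M)\le\LL(\X)$,
\[
nD(f(\M)\|f(\widetilde{\X}))\le Z_G+\LL(\M)-\LL(\widetilde{\X})\le Z_G+S.
\]
We use $d_H^2\le D$ outside $H(\X)$ and $d_H^2\le2$ on it. With probability at least $1-2e^{-d}$, this yields
\[
n\,d_H^2(f(\Mhat),f(\M))\le Z_G+S+2p|H(\X)|
\le\Big(\frac{50LT+14}c+2\Big)d\le\frac{65}c\,LTd.
\]
Dividing by $n$ and recalling that $Td/n=2\alpha\sqrt{rd/n}$ proves the theorem. \qed

\end{document}
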